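\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\cA}{\mathcal A}
\newcommand{\cK}{\mathcal K}
\newcommand{\cM}{\mathcal M}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\diag}{diag}

\title{The NPA hierarchy can converge to the wrong critical tilt}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pakhunov and, independently, Chaturvedi showed that every finite level of the
Navascu\'es--Pironio--Ac\'in (NPA) hierarchy overestimates the doubly-tilted
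CHSH value just below the critical tilt, where the quantum violation
disappears. The critical tilt itself is located correctly by level $2$. We ask
whether the hierarchy always locates critical tilts, at least in the limit of
infinite level. It does not. We tilt a Hardy-type inequality for three
parties, with two binary measurements each, by two-party probabilities with
weights $\alpha,\beta\ge0$. The quantum violation disappears exactly when
$\alpha+\beta\ge1$. At every level $k\ge4$ the violation disappears exactly
when $8\alpha\beta\ge1+\alpha+\beta$. The gap comes from bound entangled
states, which give tangent directions at every level. Consequently some
three-player post-selection games have NPA value $1$ at all levels and
arbitrarily small quantum value. We also give an explicit two-party family
whose critical tilt is finite in quantum theory and infinite at every level.
In the other direction, we prove that in each finite Bell scenario, and for
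each $\gamma<1$, some finite level becomes exactly quantum, in the
commuting-operator sense, when all detectors have efficiency $\gamma$ and lost
rounds are assigned a fixed outcome. In that model the NPA bounds on critical
detection efficiencies converge, uniformly over the inequalities of the
scenario.
\end{abstract}

\section{Introduction}\label{sec:intro}

\subsection{The question}

Let $Q$ be the set of quantum behaviours of a Bell scenario, taken throughout
in the commuting-operator model, and let $Q_k$ be its level-$k$ NPA
relaxation~\cite{NPA}. We write Bell inequalities as $F\ge0$. To \emph{tilt} a
functional $F$ is to replace it by $F+tM$, where $M$ is a nonnegative
combination of probabilities, and $F$ and $M$ vanish at a common deterministic
behaviour. The \emph{critical tilt} and its level-$k$ estimate are
\[
t_Q=\inf\{t\ge0: F+tM\ge0\text{ on }Q\},\qquad
t_k=\inf\{t\ge0: F+tM\ge0\text{ on }Q_k\},
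\]
with $\inf\emptyset=\infty$. For $t\ge t_Q$ the local and quantum minima of
$F+tM$ are both zero.

The symmetric doubly-tilted CHSH family of Gigena et al.~\cite{Gigena} is
\[
F=2-\mathrm{CHSH},\qquad M=(1-\la A_0\ra)+(1-\la B_0\ra),\qquad t_Q=1 .
\]
At $t=1-s$ its quantum violation has order $s^3$. Pakhunov~\cite{Pak} proved
that every level allows a violation of order at least $s^2$, and traced this to
one non-quantum tangent direction shared by all levels. That direction changes
the exponent but leaves the threshold in place: $t_k=1$ for all $k\ge2$.

Can such a direction move the threshold? The numbers $t_k$ are nonincreasing
and at least $t_Q$, so the question is whether
\begin{equation}\label{eq:question}
\lim_{k\to\infty}t_k=t_Q .
\end{equation}
The convergence theorem $\bigcap_kQ_k=Q$ does not decide this. For $t>t_Q$ it
says that the level-$k$ violation tends to zero, whereas \eqref{eq:question}
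requires it to reach zero.

We show that \eqref{eq:question} can fail, in an example where both sides can
be computed. Take three parties $i\in\mathbb Z_3$, each with two measurements
with outcomes $0,1$. Let $P_i,P_i'$ be the projections onto outcome $1$. Put
$E_i=1-P_i$, $E_i'=1-P_i'$ and $E=E_1E_2E_3$. For $\alpha,\beta\ge0$ define
\begin{equation}\label{eq:F}
F_{\alpha\beta}=\sum_{i\in\mathbb Z_3}\Bigl(E_i'E_{i+1}E_{i+2}+P_i'P_{i+1}'
+\alpha\,P_i'P_{i+1}+\beta\,P_iP_{i+1}'\Bigr)-E .
\end{equation}
The untilted inequality $F_{00}\ge0$ is of Hardy type~\cite{Hardy}. If all
unprimed outcomes are $0$, then either some primed outcome is $0$ or all of
them are $1$, so $F_{\alpha\beta}\ge0$ on local behaviours. All thirteen terms
vanish when one party always answers $1$ and the others always answer $0$.

\begin{theorem}[Main]\label{thm:main}
Let $\alpha,\beta\ge0$.
\begin{enumerate}
\item $F_{\alpha\beta}\ge0$ on $Q$ if and only if $\alpha+\beta\ge1$.
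\item For every $k\ge4$, $F_{\alpha\beta}\ge0$ on $Q_k$ if and only if
$8\alpha\beta\ge1+\alpha+\beta$.
\end{enumerate}
\end{theorem}

The hierarchy thus replaces the critical line by a hyperbola. The hyperbola
touches the line at $\alpha=\beta=\frac12$ and does not move as the level
grows. If we fix $\beta=\frac14$ and tilt by $t=\alpha$, then $t_Q=\frac34$
and $t_k=\frac54$ for all $k\ge4$. If we fix $\beta\le\frac18$, then
$t_Q=1-\beta$ and $t_k=\infty$. With more settings and outcomes, two parties
are enough.

\begin{theorem}[two parties]\label{thm:two}
For the explicit two-party pair $(F,M)$ of Section~\ref{sec:two}, $t_Q$ is
finite and $t_k=\infty$ for every $k$. Alice has four settings with three
outcomes each. Bob has three settings, with three, three and four outcomes.
\end{theorem}

The CHSH tilt has a special origin: it describes a CHSH test with lossy
detectors~\cite{Gigena}. Thresholds of that kind are found in the limit. Fix
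one \emph{fallback} outcome for each setting, among the outcomes available to
the ideal device. Let $\Lambda_\eta$ be the map on behaviours under which each
party, independently and with probability $1-\eta$, replaces its outcome by
the fallback. For a Bell inequality $F\ge0$, the critical efficiency is
\[
\eta_Q(F)=\sup\{\eta\in[0,1]:F\ge0\text{ on }\Lambda_\eta Q\},
\]
and $\eta_k(F)$ is defined with $Q_k$ in place of $Q$.

\begin{theorem}[loss on every party]\label{thm:loss}
Fix a Bell scenario with finitely many parties, settings and outcomes, a choice
of fallbacks, and $0<\gamma<1$. There is a finite level $k$ with
\[
\Lambda_\gamma Q_k\subseteq Q .
\]
For this $k$, every Bell inequality of the scenario satisfies
$\gamma\,\eta_Q(F)\le\eta_k(F)\le\eta_Q(F)$.
\end{theorem}

The inclusion fails for $\gamma=1$, already in the CHSH
scenario~\cite{Pak,Chat}. If some parties have perfect detectors, even the
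convergence of critical efficiencies can fail (Corollary~\ref{cor:onelossy}).

\subsection{The external inputs}

Besides elementary convexity and Hilbert space theory, we use only Jordan's
lemma, in the following form~\cite{Masanes}. A Bell functional with two binary
measurements per party is nonnegative on $Q$ if and only if its operator is
positive semidefinite in every model with one qubit per party and
\begin{equation}\label{eq:qubits}
P_i=|1\ra\la1|,\qquad P_i'=|1'\ra\la1'|,\qquad
|1'\ra=\sin\theta_i\,|0\ra+\cos\theta_i\,|1\ra .
\end{equation}
No step relies on machine computation.

\subsection{The proof chain}

\begin{enumerate}
\item \textbf{The tangent form} (Section~\ref{sec:form}). We attach a
biquadratic form $q$ to $F_{\alpha\beta}$. The inequality holds on $Q$ exactly
when $q$ is nonnegative. If it holds on any $Q_k$, then $q$ is a sum of
squares.
\item \textbf{The witness} (Section~\ref{sec:witness}). One family of linear
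functionals, independent of the level, detects when $q$ is not a sum of
squares. A matching level-$4$ certificate completes Theorem~\ref{thm:main}
(Section~\ref{sec:proof}).
\item \textbf{Two parties} (Section~\ref{sec:two}). The quantum bound is proved
using the absolute value of an operator. An expansion around an optimal
strategy shows that there is no polynomial certificate.
\item \textbf{Loss} (Section~\ref{sec:loss}). Rescaled limits of NPA behaviours
become quantum after any positive loss. We apply this at each of finitely many
scales and add the results.
\item \textbf{Mechanism} (Section~\ref{sec:mech}). The witness is a bound
entangled state. It yields the consequences for post-selection games and for
perfect detectors.
\end{enumerate}

\subsection{Relation to prior work}

The question comes from the tangent direction of~\cite{Pak}. In~\cite{Pak} and
in Chaturvedi's independent work~\cite{Chat}, the functional that defeats level
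$k$ depends on $k$. Fanizza et al.~\cite{Fanizza} proved by an undecidability
argument that some fixed two-player game is missed at every level. This is the
closest earlier result. The polynomials behind their reduction consist of a
penalty minus a positive term, so it may be possible to extract from it a
non-explicit version of Theorem~\ref{thm:two}. Our examples are small and
explicit, their optima are classical, and in Theorem~\ref{thm:main} the limit
of the hierarchy is determined exactly.

At $(\alpha,\beta)=(1,0)$ the form $q$ is a multiple of the Choi--Lam
biquadratic form~\cite{Choi,ChoiLam}, and the witness is a variant of
St{\o}rmer's matrix~\cite{Stormer}. Ruling out a sum of squares through its
lowest-order term is a standard method in real algebraic
geometry~\cite{Scheiderer}. Chaturvedi~\cite{Chat} used a scaling limit of
this kind for NPA certificates. Quantum behaviours near deterministic points
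are studied perturbatively in~\cite{CerfOllivier}.

The hierarchy has been used to bound critical detection
efficiencies~\cite{Cope,Xu} and values of post-selection games~\cite{CBA}. We
know of no earlier theorem on whether those bounds converge. The rescaled GNS
construction in Section~\ref{sec:loss} follows an idea of Netzer and
Thom~\cite{NT} and Ozawa~\cite{Ozawa}, who work on the augmentation ideal of a
group algebra. Here it is applied to a chain of smaller left ideals.

\section{Setup}\label{sec:setup}

For a scenario with $n$ parties, let $\cA$ be the unital complex $*$-algebra
generated by the outcome projections. Projections of one setting are orthogonal
and sum to $1$, and different parties commute. We identify a Bell functional
with the corresponding element of $\cA$. The set $Q$ consists of the behaviours
given by unit vectors in $*$-representations of $\cA$.

Write $|r|^2=r^*r$ and $\re r=\frac12(r+r^*)$. Let $\cA_k$ be the span of the
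words of length at most $k$, and $\Sigma_k$ the cone of finite sums
$\sum_j|r_j|^2$ with $r_j\in\cA_k$. A \emph{level-$k$ functional} is a linear
map $L$ on $\cA_{2k}$ with $L(1)=1$ and $L\ge0$ on $\Sigma_k$. The set $Q_k$
consists of the behaviours of these functionals. We always take $k\ge n$, so
that these are no-signalling probability distributions. A violation at all such
levels implies one for every weaker relaxation.

We use the usual duality, with the certificate attained.

\begin{lemma}[duality]\label{lem:dual}
A Bell functional $F$ is nonnegative on $Q_k$ if and only if $F\in\Sigma_k$.
\end{lemma}

\begin{proof}
The algebra $\cA$ is the group algebra of a direct product of free products of
finite cyclic groups. Its canonical trace $\mathrm{tr}$ satisfies
$\mathrm{tr}|r|^2>0$ for $r\ne0$. A convergent sequence in $\Sigma_k$ therefore
has bounded Gram matrices, and $\Sigma_k$ is closed. If $F\notin\Sigma_k$, some
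$L$ is nonnegative on $\Sigma_k$ and negative at $F$. Adding a small multiple
of $\mathrm{tr}$ and normalizing gives a level-$k$ functional that is negative
at $F$. The converse is immediate.
\end{proof}

\section{The tangent form}\label{sec:form}

Assign to each of the thirteen events $\Pi$ in \eqref{eq:F} an \emph{amplitude}
$w_\Pi$, linear in symbols $\xi,\chi_i,z_i,a_i,b_i$, and an auxiliary
projection $\Pi^\circ$:
\begin{center}
\begin{tabular}{@{}lccccc@{}}
\toprule
$\Pi$ & $E$ & $E_i'E_{i+1}E_{i+2}$ & $P_i'P_{i+1}'$ & $P_i'P_{i+1}$ & $P_iP_{i+1}'$\\
\midrule
$w_\Pi$ & $\xi$ & $\xi-z_i$ & $\chi_i$ & $\chi_i-a_i$ & $\chi_i-b_i$\\
$\Pi^\circ$ & $1$ & $E_i$ & $E_{i+2}$ & $P_{i+1}'E_{i+2}$ & $P_i'E_{i+2}$\\
\bottomrule
\end{tabular}
\end{center}
Write $F_{\alpha\beta}=\sum_\Pi c_\Pi\Pi$, and set
\[
\sigma=1+\alpha+\beta,\qquad \lambda_+=\frac{\alpha(1+\beta)}\sigma,\qquad
\lambda_-=\frac{\beta(1+\alpha)}\sigma,\qquad \nu=\frac{\alpha\beta}\sigma .
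\]
Completing the squares in $\xi$ and $\chi_i$ gives, in any $*$-algebra,
\begin{equation}\label{eq:complete}
\sum_\Pi c_\Pi|w_\Pi|^2
=2\Bigl|\xi-\frac12\sum_iz_i\Bigr|^2
+\sigma\sum_i\Bigl|\chi_i-\frac{\alpha a_i+\beta b_i}\sigma\Bigr|^2+q,
\end{equation}
where
\begin{equation}\label{eq:q}
q=\sum_i\Bigl(\tfrac12|z_i|^2-\re z_i^*z_{i+1}
+\lambda_+|a_i|^2+\lambda_-|b_i|^2-2\nu\re a_i^*b_i\Bigr).
\end{equation}
We make two substitutions in these formulas. The \emph{scalar} substitution is
\begin{equation}\label{eq:scalar}
z_i=v_ix_i,\qquad a_i=v_ix_{i+1},\qquad b_i=v_{i+1}x_i
\qquad(v,x\in\mathbb R^3).
\end{equation}
It turns $q$ into a biquadratic form $q(v,x)$. The \emph{operator} substitution
is
\begin{equation}\label{eq:operator}
\xi=E,\quad z_i=EP_i',\quad \chi_i=P_i'P_{i+1}'E_{i+2},\quad
a_i=\chi_iE_{i+1},\quad b_i=\chi_iE_i .
\end{equation}
These elements lie in $\cA_4$, and they turn $q$ into an element
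$\mathbf q\in\cA$.

\begin{lemma}[reduction]\label{lem:reduce}
Under the substitution \eqref{eq:operator}:
\begin{enumerate}
\item $F_{\alpha\beta}-\mathbf q\in\Sigma_4$;
\item $z_i^*z_{i+1}=a_i^*b_i$ for every $i$;
\item if $q(v,x)\ge0$ for all $v,x\in\mathbb R^3$, then $F_{\alpha\beta}\ge0$ on
$Q$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) In each column of the table, $w_\Pi=\Pi^\circ\Pi$. For example,
$\chi_i-a_i=\chi_iP_{i+1}=(P_{i+1}'E_{i+2})(P_i'P_{i+1})$. Hence
$\Pi-|w_\Pi|^2=|(1-\Pi^\circ)\Pi|^2\in\Sigma_4$. This difference is zero for
$\Pi=E$, the only event with a negative coefficient. Now apply
\eqref{eq:complete}.

(2) Both sides equal $(P_i'E_i)(E_{i+1}P_{i+1}')E_{i+2}$.

(3) In a model \eqref{eq:qubits} the operator $F_{\alpha\beta}$ is a real
matrix, so it suffices to test it on real vectors $\psi$. List the parties in
the order $i,i+1,i+2$, and put $v_i=\la1'00|\psi\ra$ and $x_i=\sin\theta_i$.
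Then
\[
z_i\psi=v_ix_i\,|000\ra,\qquad a_i\psi=v_ix_{i+1}\,|1'1'0\ra,\qquad
b_i\psi=v_{i+1}x_i\,|1'1'0\ra .
\]
Thus $\la\psi,\mathbf q\psi\ra=q(v,x)\ge0$, and (1) finishes the proof.
\end{proof}

For the converse we expand around the three deterministic zeros of
\eqref{eq:F}. The lemma allows arbitrary coefficients, which will be needed in
Section~\ref{sec:mech}.

\begin{lemma}[expansion]\label{lem:expand}
Make the substitution \eqref{eq:scalar}, and let $\xi,\chi_1,\chi_2,\chi_3$ be
any real bilinear forms in $(v,x)$. For a real combination $F=\sum c_\Pi\Pi$ of
the thirteen events, put $f=\sum c_\Pi w_\Pi^2$.
\begin{enumerate}
\item If $F\ge0$ on $Q$, then $f(v,x)\ge0$ for all $v,x$.
\item If $F\ge0$ on $Q_k$ for some $k$, then $f$ is a sum of squares of real
bilinear forms.
\end{enumerate}
For $F=F_{\alpha\beta}$ both conclusions hold with $f=q$.
\end{lemma}

\begin{proof}
Use the model \eqref{eq:qubits} with $\theta_i=\eps x_i$. For a set $I$ of
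parties, let $|I\ra$ be the basis vector with ones exactly on $I$. Take
\[
\psi=\sum_iv_i|\{i\}\ra+\eps\,\xi\,|\emptyset\ra
+\eps\sum_i(\chi_i-a_i-b_i)\,|\{i,i+1\}\ra .
\]
Up to $O(\eps^2)$, the primed basis of party $i$ is $|1'\ra=|1\ra+\eps
x_i|0\ra$ and $|0'\ra=|0\ra-\eps x_i|1\ra$. With the parties in the order
$i,i+1,i+2$, we obtain, again up to $O(\eps^2)$,
\begin{gather*}
\la000|\psi\ra=\eps\xi,\qquad \la0'00|\psi\ra=\eps(\xi-z_i),\qquad
\la1'1'0|\psi\ra=\eps\chi_i,\\
\la1'10|\psi\ra=\eps(\chi_i-a_i),\qquad \la11'0|\psi\ra=\eps(\chi_i-b_i).
\end{gather*}
Every amplitude in which all three outcomes are $1$ is $O(\eps^2)$. Hence
\begin{equation}\label{eq:exp}
\la\psi,F\psi\ra=\eps^2f(v,x)+O(\eps^3),
\end{equation}
which proves (1).

In case (2), Lemma~\ref{lem:dual} gives $F=\sum_j|r_j|^2$. Expand
$r_j\psi=r_{j0}+\eps r_{j1}+O(\eps^2)$. Whatever the degree of $r_j$, the vector
$r_{j1}$ is bilinear in $(v,x)$. Comparison with \eqref{eq:exp} gives first
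$r_{j0}=0$ and then $f=\sum_j\|r_{j1}\|^2$. The real and imaginary parts of the
coordinates of the $r_{j1}$ are the required bilinear forms.

For the last claim, choose $\xi$ and $\chi_i$ so that the completed squares in
\eqref{eq:complete} vanish.
\end{proof}

\section{The witness}\label{sec:witness}

The nine monomials \eqref{eq:scalar} form a basis of the bilinear forms. For
$\tau>0$, define a linear functional $\ell_\tau$ on biquadratic forms by
\[
\ell_\tau(z_iz_j)=1\quad\text{for all }i,j,\qquad
\ell_\tau(a_i^2)=\tau,\qquad \ell_\tau(b_i^2)=1/\tau,
\]
and by $\ell_\tau=0$ on all other monomials in $(v,x)$. Since
$a_ib_i=z_iz_{i+1}$, we have $\ell_\tau(a_ib_i)=1$.

\begin{lemma}[the witness is nonnegative on squares]\label{lem:witness}
$\ell_\tau(g^2)\ge0$ for every real bilinear form $g$.
\end{lemma}

\begin{proof}
As a product of two bilinear monomials, $v_i^2x_j^2$ factors only as a square,
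and $v_iv_{i+1}x_ix_{i+1}$ factors only as $z_iz_{i+1}$ or $a_ib_i$. In the
basis $z_1,z_2,z_3,a_1,b_1,a_2,b_2,a_3,b_3$, the matrix of
$(g,g')\mapsto\ell_\tau(gg')$ is therefore
\begin{equation}\label{eq:rho}
\rho_\tau=\begin{pmatrix}1&1&1\\1&1&1\\1&1&1\end{pmatrix}\oplus
\begin{pmatrix}\tau&1\\1&1/\tau\end{pmatrix}^{\oplus3}.
\end{equation}
Each block is positive semidefinite.
\end{proof}

\section{Proof of the Main Theorem}\label{sec:proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Quantum violation below the line.} At $v=x=(1,1,1)$,
\[
q=3\Bigl(-\frac12+\lambda_++\lambda_--2\nu\Bigr)
=3\Bigl(\frac{\alpha+\beta}{1+\alpha+\beta}-\frac12\Bigr).
\]
This is negative if $\alpha+\beta<1$, and Lemma~\ref{lem:expand}(1) then gives a
quantum violation.

\emph{No quantum violation on or above the line.} For $(\alpha,\beta)=(1,0)$,
\[
2q(v,x)=\sum_i(2x_i^2+x_{i+1}^2)v_i^2-\Bigl(\sum_iv_ix_i\Bigr)^2 .
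\]
This is the Choi--Lam form, and we recall why it is nonnegative. By continuity
assume that all $x_i\ne0$, and put $r_i=x_{i+1}^2/x_i^2$, so that $r_1r_2r_3=1$.
By Cauchy--Schwarz it suffices to show $\sum_i(2+r_i)^{-1}\le1$. After clearing
denominators this reads $r_1r_2+r_2r_3+r_3r_1\ge3$, which follows from the
inequality of arithmetic and geometric means.

Lemma~\ref{lem:reduce}(3) now gives $F_{10}\ge0$ on $Q$. Reversing the cyclic
order of the parties gives $F_{01}\ge0$. Convex combinations cover
$\alpha+\beta=1$, and increasing $\alpha$ or $\beta$ only adds probabilities.

\emph{Violation at every level below the hyperbola.} We have
$\lambda_+\lambda_-=\nu+\nu^2$, and so
\begin{equation}\label{eq:cond}
\sqrt{\lambda_+\lambda_-}\ge\nu+\tfrac14
\iff\nu\ge\tfrac18\iff8\alpha\beta\ge1+\alpha+\beta .
\end{equation}
Suppose $F_{\alpha\beta}\ge0$ on some $Q_k$. By Lemmas~\ref{lem:expand}(2)
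and~\ref{lem:witness}, for all $\tau>0$,
\[
0\le\tfrac13\ell_\tau(q)=-\tfrac12+\lambda_+\tau+\lambda_-/\tau-2\nu .
\]
The infimum of $\lambda_+\tau+\lambda_-/\tau$ is $2\sqrt{\lambda_+\lambda_-}$,
so the inequalities in \eqref{eq:cond} hold.

\emph{A level-$4$ certificate on or above the hyperbola.} By
Lemma~\ref{lem:reduce}(2),
\[
\mathbf q=\frac14\sum_i|z_i-z_{i+1}|^2+\sum_i\Bigl(\lambda_+|a_i|^2
+\lambda_-|b_i|^2-2\bigl(\nu+\tfrac14\bigr)\re a_i^*b_i\Bigr).
\]
If the inequalities in \eqref{eq:cond} hold, each bracket is a positive
semidefinite form in $a_i,b_i\in\cA_4$. Hence $\mathbf q\in\Sigma_4$, and
$F_{\alpha\beta}\in\Sigma_4$ by Lemma~\ref{lem:reduce}(1).
\end{proof}

\section{Two parties: an absolute value with no polynomial substitute}
\label{sec:two}

Alice has observables $A_0,\dots,A_3$ with outcomes $0,\pm1$. Bob has
observables $B_0,B_1$ with outcomes $0,\pm1$, and a third measurement with
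projections $C_+,C_-,N_+,N_-$. Put
\[
\hat A_0=\frac{B_0+B_1}{\sqrt2},\qquad \hat A_1=\frac{B_0-B_1}{\sqrt2},\qquad
P=\frac{A_1^2+A_1}2,\qquad N=N_++N_-,
\]
and define
\begin{align*}
S&=(A_0-\hat A_0)^2+(A_1-\hat A_1)^2
=A_0^2+A_1^2+B_0^2+B_1^2-\sqrt2\,\mathrm{CHSH},\\
G&=(A_2-A_3)(N_+-N_-),\\
M&=(A_2-B_0)^2+(A_3-B_0)^2+\sum_{x,y\in\{0,1\}}(A_x^2-B_y^2)^2\\
&\qquad+(A_0^2-A_0)C_++(A_0^2+A_0)C_-+(1-P)N .
\end{align*}
The pair in Theorem~\ref{thm:two} is $F=S-G$ together with this $M$. Each term
of $M$ is a nonnegative function of the outcomes of one pair of settings. All of
$S,G,M$ vanish at the deterministic behaviour with $A_x=B_y=0$ and $C_+=1$. The
theorem follows from the next two propositions and Lemma~\ref{lem:dual}.

\begin{proposition}[the quantum bound]\label{prop:twoQ}
$F+tM\ge0$ on $Q$ for all sufficiently large $t$.
\end{proposition}

\begin{proof}
Let $J$ be the set of $r\in\cA$ for which there is a constant $c$ with
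$\|r\psi\|^2\le c\,\la\psi,(S+M)\psi\ra$ for all vectors in all
representations. This is a left ideal. Write $r\equiv r'$ if $r-r'\in J$. The
terms of $S$ and $M$ give, for $x,y\in\{0,1\}$,
\[
A_x\equiv\hat A_x,\qquad A_x^2\equiv B_y^2,\qquad
C_\mp(A_0^2\pm A_0)\equiv0,\qquad N\equiv NP .
\]
We first show that $N=\re r$ for some $r\in J$ built from Bob's operators alone.

For a real noncommutative polynomial $g$ in $A_0,A_1$, form $\hat g$ by
reversing each word and replacing $A_x$ by $\hat A_x$. Moving one letter at a
time to Bob's side gives $g\equiv\hat g$. If $f$ is another such polynomial and
$f\equiv0$, then $fg\equiv f\hat g=\hat gf\equiv0$. This applies to
$f=A_0^2-A_1^2$ and to
\[
f=A_0A_1+A_1A_0\equiv\hat A_0\hat A_1+\hat A_1\hat A_0=B_0^2-B_1^2\equiv0 .
\]
Multiply these two relations by $P$ on both sides. Since $A_1P=PA_1=P$, we get
$PA_0^2P\equiv P$ and $PA_0P\equiv0$. So $u_\pm=P(A_0^2\pm A_0)$ satisfies
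$u_\pm P\equiv P$. Bob's operators $U_\pm=\hat u_\pm$ then obey
\begin{gather*}
C_\mp U_\pm\equiv PC_\mp(A_0^2\pm A_0)\equiv0,\qquad
U_+^*U_-\equiv u_-u_+^*=0,\\
NU_\pm\equiv u_\pm N\equiv Nu_\pm P\equiv NP\equiv N .
\end{gather*}
Consequently $J$ contains
\[
r_1=U_+^*(N-NU_-)+U_+^*U_--U_+^*C_+U_-,\qquad
r_2=(N-NU_+)-U_-^*C_-U_+ .
\]
From $C_++C_-+N=1$ we get $r_1+r_2^*=N$. Hence $N=\re r$ for $r=r_1+r_2$.

Now fix a representation and a unit vector $\psi$, and let $D=A_2-A_3$. The
operator $|D|=(D^2)^{1/2}$ commutes with Bob's operators, so
\[
|D|N-G=(|D|-D)N_++(|D|+D)N_-\ge0 .
\]
Also $\||D|\psi\|^2=\|D\psi\|^2\le2\la M\ra$. With $c$ the constant belonging to
$r$,
\[
\la G\ra\le\la|D|N\ra=\re\la|D|\psi,r\psi\ra
\le\sqrt{2c\,\la M\ra\la S+M\ra}\le\la S+M\ra+\tfrac c2\la M\ra .
\]
Any $t\ge1+c/2$ therefore works.
\end{proof}

\begin{proposition}[no certificate]\label{prop:twoSOS}
For no real $t$ is $F+tM$ a sum of squares in $\cA$.
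\end{proposition}

\begin{proof}
Fix $\mu\in\mathbb R$, real symmetric $d\times d$ matrices $h,T$ with $T^2=1$,
and a unit vector $v\in\mathbb R^d$. Write
$R(\theta)=\cos\theta\,\sigma_z+\sin\theta\,\sigma_x$. Alice acts on
$\mathbb C^2$ by
\[
A_0=\sigma_z,\qquad A_1=\sigma_x,\qquad A_2=R(\tfrac\pi4),\qquad
A_3=R(\tfrac\pi4-\mu\eps^2).
\]
Bob acts on $\mathbb C^3\otimes\mathbb C^d$, with
$B_0=(R(\frac\pi4)\oplus0)\otimes1$ and $B_1=(R(-\frac\pi4)\oplus0)\otimes1$.
Let $|\pm\ra=(|0\ra\pm|1\ra)/\sqrt2$, $K=|2\ra\la+|-|+\ra\la2|$ and
$W=\exp(\eps K\otimes h)$. His third measurement is
\[
C_+=W^*(|0\ra\la0|\otimes1)W,\quad C_-=W^*(|1\ra\la1|\otimes1)W,\quad
N_\pm=W^*\bigl(|2\ra\la2|\otimes\tfrac{1\pm T}2\bigr)W .
\]
The state is $\psi=\frac1{\sqrt2}(|00\ra+|11\ra)\otimes v$.

The unitary $W$ fixes $|-\ra\otimes v$ and sends $|+\ra\otimes v$ to
$|+\ra\otimes\cos(\eps h)v+|2\ra\otimes\sin(\eps h)v$. We have $\la S\ra=0$.
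Only three terms of $M$ contribute: $(A_3-B_0)^2$ gives $2-2\cos(\mu\eps^2)$,
and the terms containing $C_\pm$ each give $\frac14\|(1-\cos\eps h)v\|^2$.
Finally,
\[
\la G\ra=\tfrac12\bigl(\sin\tfrac\pi4-\sin(\tfrac\pi4-\mu\eps^2)\bigr)\,
\la\sin(\eps h)v,\,T\sin(\eps h)v\ra .
\]
Therefore
\begin{equation}\label{eq:quartic}
\la F+tM\ra=\eps^4\Bigl(t\mu^2+\frac t8\|h^2v\|^2
-\frac\mu{2\sqrt2}\la hv,Thv\ra\Bigr)+O(\eps^6).
\end{equation}

Suppose that $F+tM=\sum_j|r_j|^2$. By \eqref{eq:quartic}, the stacked vector
$(r_j\psi)_j$ is $O(\eps^2)$. To find the shape of its $\eps^2$ coefficient,
split Bob's $\mathbb C^3$ into the sectors $\mathrm{span}(|0\ra,|1\ra)$ and
$\mathbb C|2\ra$. At $\eps=0$ all generators preserve both sectors. They act
trivially on $\mathbb C^d$ in the first sector, and through $1$ and $T$ in the
second. The operator $K\otimes h$ maps each sector into the other, and $\psi$
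lies in the first. A term of order $\eps^2$ in the expansion of a word contains
either one factor from the rotation of $A_3$ or exactly two factors
$K\otimes h$. So the coefficient is
\[
\mu\,\phi_0\otimes v+\phi_1\otimes h^2v+\phi_2\otimes hThv,
\]
where the vectors $\phi_0,\phi_1,\phi_2$ depend only on the $r_j$. Its squared
norm is the bracket in \eqref{eq:quartic}.

Take $\mu=0$, $d=2$, $h=\diag(1,b)$, $T=\sigma_x$ and $v=(1,0)$. Then
$\|\phi_1\|^2+b^2\|\phi_2\|^2=t/8$ for all $b$, so $\phi_2=0$. Next take $d=1$,
$\mu=h=v=1$ and $T=\pm1$. Then
$\|\phi_0+\phi_1\|^2=\frac{9t}8\mp\frac1{2\sqrt2}$ for both signs, which is
impossible.
\end{proof}

\section{Lossy detectors: a finite level becomes quantum}\label{sec:loss}

Fix a scenario with $n$ parties and its fallbacks. A \emph{letter} is the
projection onto an outcome other than the fallback. A \emph{monomial} is a
product $m$ of letters of distinct parties, possibly empty, and $|m|$ is the
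number of its letters. Let $\cM$ be the finite set of monomials. Write
$m\le m'$ if every letter of $m$ occurs in $m'$. An \emph{up-set} is a subset
of $\cM$ that contains $m'$ whenever it contains some $m\le m'$.

A no-signalling behaviour $p$ is determined by the probabilities $p(m)$,
$m\in\cM$. In these coordinates
\[
p(m')\le p(m)\quad\text{for }m\le m',\qquad
(\Lambda_\eta p)(m)=\eta^{|m|}p(m).
\]
We work in the convex cone $\cK=\mathbb R_{\ge0}\,Q\subset\mathbb R^{\cM}$ of
unnormalized quantum behaviours.

Given a $*$-representation of $\cA$ on a Hilbert space and an up-set $U$, call
vectors $(\xi_m)_{m\in U}$ a \emph{compatible family} if $m\xi_m=\xi_m$, and
$e\xi_m=\xi_{em}$ for each letter $e$ of a party absent from $m$. Any vector
$\psi$ gives such a family, $\xi_m=m\psi$. We first extract compatible families
from NPA behaviours. We then show that, after loss, every compatible family
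comes from a vector.

\begin{lemma}[rescaled limits]\label{lem:gns}
Let $p_j\in Q_{k_j}$ with $k_j\to\infty$, let $U$ be an up-set, and let
$s_j>0$. Suppose that $y(m)=\lim_jp_j(m)/s_j$ exists and is finite for all
$m\in U$. Then some compatible family has $\|\xi_m\|^2=y(m)$ for all $m\in U$.
\end{lemma}

\begin{proof}
Let $L_j$ be a level-$k_j$ functional with behaviour $p_j$, and consider the
left ideal $I=\sum_{m\in U}\cA m$. For a generating projection $e$ and any
$r\in\cA$ we have $|r|^2=|er|^2+|(1-e)r|^2$. Hence
\begin{equation}\label{eq:contr}
L_j(|er|^2)\le L_j(|r|^2)\qquad\text{for all large }j .
\end{equation}
For a word $w$ and $m\in U$ this gives $L_j(|wm|^2)\le p_j(m)=O(s_j)$. By
Cauchy--Schwarz, $L_j(r^*r')/s_j$ is eventually bounded for all $r,r'\in I$.

Since $I$ has countable dimension, these numbers converge along a subsequence
to a positive semidefinite sesquilinear form on $I$. Divide by its null space
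and complete. By \eqref{eq:contr}, left multiplication by a generator is a
contraction, and it is symmetric for the form. We obtain a $*$-representation
of $\cA$. Let $\xi_m$ be the class of $m$.
\end{proof}

\begin{lemma}[realization after loss]\label{lem:realize}
Let $(\xi_m)_{m\in U}$ be a compatible family and $0<\eta<1$. There is
$g\in\cK$ with $g(m)=\eta^{|m|}\|\xi_m\|^2$ for all $m\in U$.
\end{lemma}

\begin{proof}
Give each party an ancilla whose orthonormal basis consists of $|0\ra$ and one
vector $|e\ra$ for each of its letters. Put
\[
u_e=\sqrt\eta\,|0\ra+\sqrt{1-\eta}\,|e\ra,\qquad
\tilde e=e\otimes|u_e\ra\la u_e| .
\]
The $\tilde e$ are projections, orthogonal within a setting and commuting
between parties. With the complements as fallback projections, they define a
new representation. Let $\tilde m$ be the image of $m$ in it, and set
$\tilde\xi_m=\tilde m(\xi_m\otimes|0\ra^{\otimes n})$. Since $\tilde ee=\tilde
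e$, these vectors are compatible for the new representation. Moreover
$\|\tilde\xi_m\|^2=\eta^{|m|}\|\xi_m\|^2$. It remains to find $\psi$ with
$\tilde m\psi=\tilde\xi_m$ for all $m\in U$.

Define the local operators
\[
R_e=\frac{e\otimes|e\ra\la u_e|}{\sqrt{1-\eta}},\qquad
T_i=1-\sum_{e\text{ of party }i}R_e\tilde e .
\]
For letters $e,f$ of party $i$ they satisfy $\tilde fR_e=\delta_{ef}\tilde e$,
and hence $\tilde fT_i=0$. Writing $i\notin m$ when party $i$ is absent from
$m$, put
\[
\psi=\sum_{m\in U}\ \prod_{i\notin m}T_i\ \prod_{e\in m}R_e\ \tilde\xi_m .
\]
Let $m_0\in U$. The operator $\tilde m_0$ annihilates every term except those
with $m\ge m_0$, and all such $m$ belong to $U$. By compatibility,
\[
\tilde m_0\psi
=\sum_{m\ge m_0}\ \prod_{i\notin m}T_i\prod_{e\in m\setminus m_0}
(R_e\tilde e)\ \tilde\xi_{m_0}
=\prod_{i\notin m_0}\Bigl(T_i+\sum_{e\text{ of party }i}R_e\tilde e\Bigr)
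\tilde\xi_{m_0}=\tilde\xi_{m_0}.
\]
Take $g(m)=\|\tilde m\psi\|^2$ for $m\in\cM$.
\end{proof}

A second application of loss absorbs small relative errors, however small the
probabilities themselves are.

\begin{lemma}[relative slack]\label{lem:slack}
For $0<\eta<1$ there is $\delta>0$ with the following property. If $g\in\cK$,
$p\in\mathbb R^{\cM}$, and $|p(m)-g(m)|\le\delta g(m)$ for all $m\in\cM$, then
$\Lambda_\eta p\in\cK$.
\end{lemma}

\begin{proof}
Let $d_m$ be the deterministic behaviour that gives the outcomes listed in $m$
on their settings, and the fallback on every other setting. Then $d_m(m')$ is
$1$ if $m'\le m$ and $0$ otherwise. By inclusion--exclusion, every
$w\in\mathbb R^{\cM}$ satisfies
\[
w=\sum_m\Bigl(\sum_{m'\ge m}(-1)^{|m'|-|m|}w(m')\Bigr)d_m .
\]
So $w\in\cK$ whenever $w(m)\ge\sum_{m'>m}|w(m')|$ for all $m$.

Set $\theta=1/(4|\cM|)$, $c=\min(\eta,1-\eta)^n$ and $\delta=c\theta^n/2$. Both
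$\Lambda_\eta$ and $\Lambda_\theta$ are convex combinations of the $2^n$ maps
that make a fixed set of parties output their fallbacks. These maps preserve
$\cK$, and their weights in $\Lambda_\eta$ are at least $c$. Hence
$(\Lambda_\eta-c\Lambda_\theta)g\in\cK$.

The rest of $\Lambda_\eta p$ is $w=c\Lambda_\theta g+\Lambda_\eta(p-g)$. It
satisfies
\[
\tfrac12c\,\theta^{|m|}g(m)\le w(m)\le\tfrac32c\,\theta^{|m|}g(m).
\]
Since $g(m')\le g(m)$ for $m'>m$,
\[
\sum_{m'>m}|w(m')|\le\tfrac32|\cM|\,c\,\theta^{|m|+1}g(m)
=\tfrac38c\,\theta^{|m|}g(m)\le w(m).
\]
Thus $w\in\cK$, and so $\Lambda_\eta p\in\cK$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:loss}]
Suppose that no level works. Choose $p_j\in Q_{k_j}$ with $k_j\to\infty$ and
$\Lambda_\gamma p_j\notin Q$, and put $\eta=\sqrt\gamma$.

\emph{Separating the scales.} After passing to a subsequence, the set
$Z=\{m:p_j(m)=0\}$ is independent of $j$, and every ratio $p_j(m)/p_j(m')$ with
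$m,m'\notin Z$ converges in $[0,\infty]$. Put two monomials outside $Z$ in the
same class if this limit is finite and positive. Order the classes
$C_1,\dots,C_h$ from the largest probabilities to the smallest, and let
$s_{j,l}$ be the value of $p_j$ at a fixed member of $C_l$. Then
\[
\frac{s_{j,l+1}}{s_{j,l}}\to0,\qquad
y(m):=\lim_j\frac{p_j(m)}{s_{j,l}}\in(0,\infty)\quad(m\in C_l).
\]

\emph{Realizing each scale.} The set $U_l=C_l\cup\dots\cup C_h\cup Z$ consists
of those $m$ with $p_j(m)=O(s_{j,l})$, so it is an up-set.
Lemmas~\ref{lem:gns} and~\ref{lem:realize} give $g_l\in\cK$ with
$g_l(m)=\eta^{|m|}y(m)$ on $C_l$ and $g_l=0$ on $U_l\setminus C_l$.

\emph{Adding the scales.} Let $g^{(j)}=\sum_ls_{j,l}\,g_l\in\cK$. At $m\in
C_l$, the summands of index below $l$ vanish, and those of index above $l$ are
$o(s_{j,l})$. Therefore $(\Lambda_\eta p_j)(m)/g^{(j)}(m)\to1$ for $m\notin Z$.
On $Z$ both $\Lambda_\eta p_j$ and $g^{(j)}$ vanish. For large $j$,
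Lemma~\ref{lem:slack} gives
$\Lambda_\gamma p_j=\Lambda_\eta(\Lambda_\eta p_j)\in\cK$. This behaviour is
normalized, so it lies in $Q$, a contradiction.

\emph{Critical efficiencies.} If $F\ge0$ on $\Lambda_{\eta'}Q$, then $F\ge0$ on
its subset $\Lambda_{\eta'\gamma}Q_k$. Hence $\eta_k(F)\ge\gamma\,\eta_Q(F)$.
The upper bound follows from $Q\subseteq Q_k$.
\end{proof}

\section{The mechanism: the false direction is bound entangled}\label{sec:mech}

Return to three parties. Identify the monomial $v_ix_j$ with the basis vector
$|i\ra|j\ra$ of $\mathbb C^3\otimes\mathbb C^3$. The first factor records which
party answers $1$, and the second records whose measurement is rotated. The
matrix $\rho_\tau$ of \eqref{eq:rho} is then an unnormalized state, and it is
invariant under transposition of either factor.

For $\tau<1$ this state is entangled. Indeed, averaging a separable
decomposition over the two partial transpositions would give a decomposition
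into real product states. Then $\ell_\tau$ would be nonnegative on every
nonnegative biquadratic form. But $\ell_\tau(q)=\frac32(\tau-1)<0$ at
$(\alpha,\beta)=(1,0)$. So $\rho_\tau$ is bound entangled~\cite{Horodecki}.

A qubit strategy supplies a product vector $v\otimes x$, as the proof of
Lemma~\ref{lem:reduce}(3) shows. Every finite level also admits the directions
coming from $\rho_\tau$. One of them can be written directly in terms of
probabilities. Let $\pi$ send a behaviour to the probabilities of the thirteen
events, listed by the five columns of the table in Section~\ref{sec:form}.

\begin{proposition}[one direction for all levels]\label{prop:dir}
For every $\tau>0$ and every $k$, the vector $y_\tau=(1;0;0;\tau;1/\tau)$ lies
in the closed cone generated by $\pi(Q_k)$. For $\tau<\frac13$ it does not lie
in the closed cone generated by $\pi(Q)$.
\end{proposition}

\begin{proof}
In Lemma~\ref{lem:expand} take $\xi=z_1$ and $\chi_i=0$. The entries of $y_\tau$
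are then the numbers $\ell_\tau(w_\Pi^2)$. By Lemmas~\ref{lem:expand}(2)
and~\ref{lem:witness}, every linear functional that is nonnegative on
$\pi(Q_k)$ is nonnegative at $y_\tau$. The first claim follows by separation.
For the second, $F_{10}$ is nonnegative on $Q$ and takes the value $3\tau-1$ at
$y_\tau$.
\end{proof}

Let $H=F_{10}+E$, a sum of nine probabilities. On $Q$ we have
$\la H\ra\ge\la E\ra$. On every $Q_k$, Proposition~\ref{prop:dir} provides
behaviours with $\la E\ra>0$ and $\la H\ra/\la E\ra$ arbitrarily small. This has
two consequences.

In a \emph{post-selection game}~\cite{CBA} the referee may discard rounds, and
the score is the probability of winning given that the round is kept. The value
on a set of behaviours is the supremum of the score where it is defined.

\begin{corollary}[post-selection games]\label{cor:post}
For every $0<\eps\le1$ there is a three-player post-selection game with binary
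questions and answers whose value is less than $\eps$ on $Q$ and equal to $1$
on every $Q_k$.
\end{corollary}

\begin{proof}
Ask uniformly random questions. Record a loss on the nine events of $H$, reading
each two-party event with the third player's question unprimed. These events
are disjoint from each other and from $E$. On the event $E$, record a win with
probability $\eps$. Discard all other rounds. The score is
$\eps\la E\ra/(\eps\la E\ra+\la H\ra)$. It is at most $\eps/(1+\eps)$ on $Q$,
and has supremum $1$ on each $Q_k$.
\end{proof}

\begin{corollary}[perfect detectors]\label{cor:onelossy}
There is a four-party Bell inequality with the following property when only the
fourth detector is lossy. Quantum behaviours do not violate it at efficiencies
$\eta\le\frac12$, but every NPA level violates it at every $\eta>0$.
\end{corollary}

\begin{proof}
Give the fourth party one binary measurement, with non-fallback projection $R$.
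The inequality is $H-2RE\ge0$. It holds locally: at a deterministic point with
$E=1$ and $j$ primed outcomes equal to $1$, we have $H=3-j+\binom j2\ge2$.

Loss turns the functional into $R(H-2\eta E)+(1-R)H$. For $\eta\le\frac12$ this
is a positive operator in every representation, by Theorem~\ref{thm:main}(1).
For the violation, extend a three-party level-$k$ functional by setting $R=1$,
and use Proposition~\ref{prop:dir} with $3\tau<2\eta$.
\end{proof}

\section{Discussion}\label{sec:discussion}

\subsection{What remains open}

\emph{The smallest scenario.} We have not tried to minimize the example of
Theorem~\ref{thm:two}, and we have not computed its critical tilt. We do not
decide \eqref{eq:question} in the CHSH scenario. A counterexample there would
give a fixed functional missed at every level, whose existence is left open
in~\cite{Chat}.

\emph{The level needed for a given loss.} The proof of Theorem~\ref{thm:loss}
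uses compactness and gives no bound on $k$ in terms of $\gamma$.

\emph{Fewer perfect detectors.} Critical efficiencies converge when all
detectors are equally lossy, and need not converge when three are perfect. Our
results do not cover one or two perfect detectors.

\subsection{Placement}

The results of~\cite{Pak,Chat,Fanizza} concern errors in the value of a
functional, and those errors tend to zero as the level grows. A critical tilt
depends on ratios of probabilities that can vanish together near a face of the
quantum set. It is therefore governed by the cones that $Q_k$ and $Q$ generate
near that face. By Proposition~\ref{prop:dir}, the sets can converge while these
cones do not. Thresholds computed from the hierarchy are always valid one-sided
bounds, but agreement between levels does not establish that they are tight: in
Theorem~\ref{thm:main} all levels from $4$ on give the same wrong curve. For
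equal loss on all parties, Theorem~\ref{thm:loss} guarantees the correct limit.

\begin{thebibliography}{99}
\bibitem{NPA} M.~Navascu\'es, S.~Pironio, A.~Ac\'in, \emph{A convergent
hierarchy of semidefinite programs characterizing the set of quantum
correlations}, New J.\ Phys.\ \textbf{10}, 073013 (2008).
\bibitem{Gigena} N.~Gigena, E.~Panwar, G.~Scala, M.~Ara\'ujo, M.~Farkas,
A.~Chaturvedi, \emph{Self-testing tilted strategies for maximal loophole-free
nonlocality}, npj Quantum Inf.\ \textbf{11}, 82 (2025); arXiv:2405.08743.
\bibitem{Pak} A.~Pakhunov, \emph{No finite level of the NPA hierarchy is exact
for the doubly-tilted CHSH functional near the critical tilt},
arXiv:2607.13762 (2026).
\bibitem{Hardy} L.~Hardy, \emph{Nonlocality for two particles without
inequalities for almost all entangled states}, Phys.\ Rev.\ Lett.\ \textbf{71},
1665 (1993).
\bibitem{Chat} A.~Chaturvedi, \emph{No finite NPA level characterizes the
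complete quantum set in the simplest Bell scenario}, arXiv:2607.14569 (2026).
\bibitem{Masanes} Ll.~Masanes, \emph{Extremal quantum correlations for $N$
parties with two dichotomic observables per site}, arXiv:quant-ph/0512100
(2005).
\bibitem{Fanizza} M.~Fanizza, L.~Kroell, A.~Mehta, C.~Paddock, D.~Rochette,
W.~Slofstra, Y.~Zhao, \emph{The NPA hierarchy does not always attain the
commuting operator value}, arXiv:2510.04943 (2025).
\bibitem{Choi} M.-D.~Choi, \emph{Positive semidefinite biquadratic forms},
Linear Algebra Appl.\ \textbf{12}, 95 (1975).
\bibitem{ChoiLam} M.-D.~Choi, T.-Y.~Lam, \emph{Extremal positive semidefinite
forms}, Math.\ Ann.\ \textbf{231}, 1 (1977).
\bibitem{Stormer} E.~St{\o}rmer, \emph{Decomposable positive maps on
$C^*$-algebras}, Proc.\ Amer.\ Math.\ Soc.\ \textbf{86}, 402 (1982).
\bibitem{Scheiderer} C.~Scheiderer, \emph{Sums of squares of regular functions
on real algebraic varieties}, Trans.\ Amer.\ Math.\ Soc.\ \textbf{352}, 1039
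(2000).
\bibitem{CerfOllivier} S.~Cerf, H.~Ollivier, \emph{The perturbative method for
quantum correlations}, arXiv:2603.26875 (2026).
\bibitem{Cope} T.~Cope, \emph{The binary-outcome detection loophole},
arXiv:2005.03344 (2020).
\bibitem{Xu} X.~Xu, Y.~Li, M.~Xu, D.~Ding, \emph{Violating a Bell inequality:
what to do when you lose your quantum system}, arXiv:2609.12604 (2026).
\bibitem{CBA} V.~Calleja Rodr\'iguez, I.~A.~Bocanegra-Garay, M.~Ara\'ujo,
\emph{Post-selection games}, arXiv:2601.18861 (2026).
\bibitem{NT} T.~Netzer, A.~Thom, \emph{Real closed separation theorems and
applications to group algebras}, Pacific J.\ Math.\ \textbf{263}, 435 (2013).
\bibitem{Ozawa} N.~Ozawa, \emph{Noncommutative real algebraic geometry of
Kazhdan's property (T)}, J.\ Inst.\ Math.\ Jussieu \textbf{15}, 85 (2016).
\bibitem{Horodecki} M.~Horodecki, P.~Horodecki, R.~Horodecki,
\emph{Mixed-state entanglement and distillation: is there a ``bound''
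entanglement in nature?}, Phys.\ Rev.\ Lett.\ \textbf{80}, 5239 (1998).
\end{thebibliography}
\end{document}
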